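# How Much Error Correction Does Non-Smooth Weakly-Convex Coupled Compositional Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm SONX of Hu, Zhu and Yang solves non-smooth weakly-convex finite-sum coupled compositional optimization (FCCO). It tracks $n$ inner functions by a moving average plus an error correction of weight $\gamma$. Its known $O(\epsilon^{-6})$ guarantee requires $\gamma\approx n/B_1$, where $B_1$ is the number of sampled blocks, while its experiments use $\gamma\le 0.1$. We determine how the complexity depends on small $\gamma$. For fixed $n$ and batch sizes it is $O(\epsilon^{-6}\min\{\gamma^{-1},\epsilon^{-2}\})$, and a matching lower bound holds already for one block. Thus every fixed $\gamma\in(0,1/2]$ gives exponent 6, and $\gamma=0$ gives exponent exactly 8. The loss at $\gamma=0$ disappears if the outer subgradient is evaluated at a slightly perturbed point. The resulting method needs no correction and no Lipschitz continuity of the samples, and it improves the guarantee of SONX by the square root of the inner batch size. We also show that arbitrarily small fixed corrections suffice for tri-level problems.

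## 1 Introduction

We study the FCCO problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(g_i(w)),\qquad g_i(w)=\mathbb E\,g_i(w;\xi)\in\mathbb R^{d_1},\tag{1}$$
and its tri-level version (TCCO)
$$\min_{w\in\mathbb R^d}F(w)=\frac1{n_1}\sum_{i=1}^{n_1}f_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}g_i(h_{i,j}(w))\Big),\qquad h_{i,j}(w)=\mathbb E\,h_{i,j}(w;\xi)\in\mathbb R^{d_2}.\tag{2}$$
All functions may be non-smooth and non-convex. Hu, Zhu and Yang [1] introduced this setting and two algorithms for it, SONX and SONT. SONX draws $B_1$ blocks, and a batch $\mathcal B$ of $B_2$ samples for each drawn block. It updates the estimate of $g_i(w_t)$ in each drawn block by
$$u_{i,t+1}=(1-\tau)u_{i,t}+\tau g_i(w_t;\mathcal B)+\gamma\big(g_i(w_t;\mathcal B)-g_i(w_{t-1};\mathcal B)\big).\tag{3}$$

Two values of $\gamma$ are analyzed in [1]. The value $\frac{n-B_1}{B_1(1-\tau)}+1-\tau\approx n/B_1$ gives $O(\epsilon^{-6})$ iterations, and $\gamma=0$ gives $O(\epsilon^{-8})$. The experiments there tune $\gamma$ in $\{0,0.001,0.01,0.1\}$. They find that a small positive $\gamma$ beats $\gamma=0$ and that $\gamma>1$ may fail to converge. The authors conjecture that convexity could reconcile theory with practice.

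Bounds on the tracking error cannot explain why a small $\gamma$ helps. A correction of weight $\gamma$ removes only a fraction $\gamma B_1/n$ of the lag of the moving average, so the error keeps its order. This leads to our question: *how much correction is needed, and what does it correct?*

**Contributions.** We show that the lag is harmless, because it acts as momentum. The correction is needed to damp oscillations that noise creates at the kinks of $f_i$.

- SONX attains $O(\epsilon^{-6})$ with every fixed $\gamma\in(0,n/(2B_1)]$, without convexity (Theorem 4.4).
- For one block and $\gamma\le\min\{1/2,B_2^{-1/2}\}$, our bound is tight jointly in $\epsilon$, $\gamma$ and $B_2$ (Theorem 4.5). In particular, no constant step sizes improve the $\epsilon^{-8}$ rate of the plain moving average.
- If the $f_i$ are $L$-smooth, then $\gamma=0$ suffices and the complexity is linear in $L$ (Theorem 4.6). After smoothing, this improves the non-smooth guarantees of both SONX and the later method ALEXR2 [6] (Corollary 4.7).
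- SONT attains $O(\epsilon^{-6})$ with arbitrarily small fixed corrections, if its two averaging rates satisfy an explicit matching rule (Theorem 4.8).

**Table 1.** Iteration complexity for (1), with $B_2\le\epsilon^{-2}$. "WC" means weakly convex. "Smoothed" means that stationarity is measured after each $f_i$ is replaced by its Moreau envelope with parameter $\epsilon/C_f$.

| Method | $\gamma$ | $f_i$ | Objective | Iterations |
|---|---|---|---|---|
| SONX [1] | $\approx n/B_1$ | WC | original | $O\big(\frac{n}{B_1\sqrt{B_2}}\epsilon^{-6}\big)$ |
| SONX [1] | $0$ | WC | original | $O\big(\frac{n}{B_1B_2}\epsilon^{-8}\big)$ |
| ALEXR2 [6], double loop | – | convex | smoothed | $\tilde O\big(\frac{n}{B_1B_2}\epsilon^{-5}+\epsilon^{-5}\big)$ |
| Theorems 4.4, 4.5 ($n=B_2=1$) | $[0,\frac12]$ | WC | original | $\Theta(\epsilon^{-6}\min\{\gamma^{-1},\epsilon^{-2}\})$ |
| Corollary 4.7(a) | $0$ | WC | original | $O\big(\frac{n}{B_1B_2}\epsilon^{-6}\big)$ |
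| Corollary 4.7(b) | $0$ | WC | smoothed | $O\big(\frac{n}{B_1B_2}\epsilon^{-5}+\epsilon^{-4}\big)$ |

## 2 Related work

**Smooth compositional optimization.** Moving averages of inner values were analyzed in [7], and for FCCO in [4]. The two-point correction appears in [8]. Its multi-block form (3), called MSVR, is due to [2] and is developed further in [3]. These non-convex analyses work by making the tracking error small.

**Non-smooth FCCO.** The closest work is [1]. Chen et al. [6] obtain exponent 5 for the smoothed objective. They transfer this to the original objective when the $g_i$ are smooth and their joint Jacobian satisfies a rank condition. For convex $f_i$, double-loop min-max methods reach exponent 6 on the original objective [10]. Zhang, Wu and Zheng [9] analyze a fully corrected tracker for compositional minimax problems with a smooth inner map. Small corrections occur in ALEXR [5], which treats convex problems and is the inner solver of ALEXR2. Its dual step has the form (3) with $\gamma\le\tau$ when $f_i$ is smooth, and it uses a different dual step otherwise. We know of no earlier analysis of SONX for intermediate $\gamma$, and of no lower bound that separates values of $\gamma$.

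**Techniques.** We use the Moreau envelope argument of Davis and Drusvyatskiy [11]. When $g$ is the identity and $\gamma=0$, SONX is essentially the heavy-ball method in averaged form; see [13] for such averaging and [12] for heavy ball on weakly convex functions. Exponentially weighted variances of the iterates appear in [17]. Lemma A.2(b) is an inequality of Zames–Falb type [14]. The oscillator in our lower bound is a noisy version of Levant's twisting controller [15]. Gaussian smoothing is standard [16].

## 3 Preliminaries

A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. For a vector-valued function this is required of each coordinate. If $F$ is $\rho_F$-weakly convex and $\bar\rho>\rho_F$, its Moreau envelope is
$$F_{1/\bar\rho}(w)=\min_{w'}\Big\{F(w')+\frac{\bar\rho}2\|w'-w\|^2\Big\}.$$
The minimizer $\hat w$ is a $\frac{\bar\rho}{\bar\rho-\rho_F}$-Lipschitz function of $w$, and $\nabla F_{1/\bar\rho}(w)=\bar\rho(w-\hat w)$.

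Let $\mathbb E_t$ be the expectation given the history before iteration $t$, and let $\bar{\mathbb E}X_t=\frac1T\sum_{t=0}^{T-1}\mathbb EX_t$. As in [1], the goal is
$$\mathcal G_T:=\bar{\mathbb E}\|\nabla F_{1/\bar\rho}(w_t)\|^2\le\epsilon^2 .$$

We give $(\mathbb R^{d_1})^n$ the inner product $\langle u,u'\rangle=\frac1n\sum_iu_i^\top u_i'$. We write $f(u)=\frac1n\sum_if_i(u_i)$ and $g=(g_i)_i$, so that $F=f\circ g$.

Every sequence is extended by $x_t=x_0$ for $t<0$. For $\lambda\in(0,1]$, define its past average, lag and spread by
$$A^\lambda x_t=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}x_{t-j},\qquad P^\lambda x_t=x_t-A^\lambda x_t,\qquad V^\lambda x_t=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\|x_t-x_{t-j}\|^2 .$$
Then
$$A^\lambda x_{t+1}=A^\lambda x_t+\lambda P^\lambda x_t,\qquad P^\lambda x_t=\sum_{k=0}^{t-1}(1-\lambda)^{t-1-k}(x_{k+1}-x_k),\qquad \|P^\lambda x_t\|^2\le V^\lambda x_t.\tag{4}$$
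The geometric weights have mean $1/\lambda$ and second moment at most $2/\lambda^2$. Hence
$$\bar{\mathbb E}V^\lambda x_t\le\frac2{\lambda^2}\bar{\mathbb E}\|x_{t+1}-x_t\|^2,\qquad\text{and for a martingale}\quad\bar{\mathbb E}V^\lambda x_t\le\frac1\lambda\bar{\mathbb E}\|x_{t+1}-x_t\|^2.\tag{5}$$

## 4 Algorithms and Convergence

### 4.1 Non-Smooth Weakly-Convex FCCO

**Assumption 4.1.** For every $i$:

- $f_i$ is $\rho_f$-weakly convex, $C_f$-Lipschitz and non-decreasing.
- $g_i$ is $\rho_g$-weakly convex and $C_g$-Lipschitz. If $\gamma>0$, then $g_i(\cdot;\xi)$ is also $C_g$-Lipschitz.
- $g_i(w;\xi)$ and $\partial g_i(w;\xi)$ are unbiased with variance at most $\sigma^2$. The columns of $\partial g_i(w)$ are subgradients of the coordinates of $g_i$.

Moreover, $F(w_0)-\inf F\le\Delta$ and $\mathbb E\|u_0-g(w_0)\|^2\le\Delta$.

Put $\kappa=\sqrt{d_1}C_f\rho_g$. Then $F$ is $\rho_F$-weakly convex with $\rho_F=\kappa+\rho_fC_g^2$ [1, Proposition 4.2]. Fix any $\bar\rho>\kappa+2\rho_fC_g^2$. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $\bar\rho$, $d_1$ and the constants in Assumption 4.1. A constant $c$ has the same dependence.

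> **Algorithm 1 (SONX [1]).** For $t=0,\dots,T-1$:
> 1. Draw a uniform set $\mathcal B_1^t$ of $B_1$ blocks, and a batch $\mathcal B_{2,i}^t$ of size $B_2$ for each of them.
> 2. Update the drawn blocks of $u_t$ by (3) and keep the others.
> 3. With $y_{i,t}\in\partial f_i(u_{i,t})$, set $G_t=\frac1{B_1}\sum_{i\in\mathcal B_1^t}\partial g_i(w_t;\mathcal B^t_{2,i})y_{i,t}$ and $w_{t+1}=w_t-\eta G_t$.

We have $\mathbb E_t\|G_t\|^2\le M^2$ for some $M\lesssim1$. Throughout,
$$q=B_1/n,\qquad \alpha=q\tau,\qquad\theta=q(\tau+\gamma),\qquad\beta=\alpha/\theta .$$

### 4.2 Non-Smooth Weakly-Convex TCCO

**Assumption 4.2.** For every $(i,j)$:

- $f_i$ is as above, and $g_i$ is $\rho_g$-weakly convex and $C_g$-Lipschitz.
- $h_{i,j}$ is bounded and $h_{i,j}(\cdot;\xi)$ is $C_h$-Lipschitz. Its stochastic values and subgradients are unbiased with variance at most $\sigma^2$.
- Either $g_i$ is non-decreasing and $h_{i,j}$ is $L_h$-weakly convex, or $h_{i,j}$ is $L_h$-smooth.

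The initial objective gap and the initial mean squared estimation errors are at most $\Delta$.

> **Algorithm 2 (SONT [1], without its projection step).** For $t=0,\dots,T-1$:
> 1. Independently draw $B_1$ indices $i$, $B_2$ indices $j$, and a sample batch for each drawn pair.
> 2. Update each drawn $v_{i,j,t}$ by (3), with $h_{i,j}$ in place of $g_i$ and parameters $(\tau_1,\gamma_1)$.
> 3. For each drawn $i$, set $u_{i,t+1}=(1-\tau_2)u_{i,t}+\frac1{B_2}\sum_{j\text{ drawn}}\big[\tau_2g_i(v_{i,j,t})+\gamma_2(g_i(v_{i,j,t})-g_i(v_{i,j,t-1}))\big]$.
> 4. Let $G_t$ be the average of $\partial h_{i,j}(w_t;\mathcal B)\,\partial g_i(v_{i,j,t})\,y_{i,t}$ over the drawn pairs. Set $w_{t+1}=w_t-\eta G_t$.

### 4.3 Convergence Analysis

We outline the argument here and give full proofs in the appendices. With $x_t=g(w_t)$, the estimator of SONX satisfies
$$u_{t+1}=u_t+\alpha(x_t-u_t)+(\theta-\alpha)(x_t-x_{t-1})+\nu_t,\qquad\mathbb E_t\nu_t=0.\tag{6}$$

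**Lemma 4.3.** *Let (6) hold with $0<\alpha\le\theta\le1$, and let $\beta=\alpha/\theta$. Define*
$$r_t=P^\alpha x_t,\qquad b_t=(1-\theta)A^\alpha x_t+\theta x_t,\qquad N_t=u_t-b_{t-1}.$$
*Then $N_{t+1}=(1-\alpha)N_t+\nu_t$ and $P^\beta b_t=\theta r_t$.*

So $u_t$ is a convex combination of past inner values, plus noise. Up to that noise and a factor $\theta$, the vector $r_t$ is both the lag of $g(w_t)$ at rate $\alpha$ and the lag of $u_t$ at rate $\beta$. This lets us bound $\bar{\mathbb E}\langle y_t,r_t\rangle$ from two sides.

Weak convexity of $g$ shows that it is at most about $-\frac{\alpha}{2\eta}\bar{\mathbb E}V^\alpha w_t$. Weak convexity of $f$ shows that it is at least about zero. Hence both this inner product and the spread of the iterates are small. By Jensen's inequality and monotonicity, the lag enters the descent of $F_{1/\bar\rho}$ only through these two quantities. We can therefore tolerate a tracking error of order $\epsilon$, where the analysis in [1] requires order $\epsilon^2$.

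**Theorem 4.4.** *Under Assumption 4.1 there is $c>0$ with the following property. If $\tau\le1/8$, $\theta\le1$ and $\eta\le cq\tau$, then, with $H=\tau/B_2+\gamma^2\eta^2/\tau$,*
$$\mathcal G_T\lesssim\frac1{\eta T}+\eta+\min\Big\{\sqrt{\frac H\theta}+\frac\tau\theta,\ \ \sqrt H+\tau+\frac\eta{q\tau}\Big\}.\tag{7}$$
*Consequently, for every $0\le\gamma\le n/(2B_1)$ and $B_2\le\epsilon^{-2}$, suitable $\tau$ and $\eta$ give $\mathcal G_T\le\epsilon^2$ with*
$$T=O\left(\frac{n}{B_1\epsilon^6}\max\Big\{\frac1{\sqrt{B_2}},\ \frac1{B_2}\min\Big\{\frac n{\gamma B_1},\frac1{\epsilon^2}\Big\}\Big\}\right).\tag{8}$$

**Remark.** The bound (8) equals the fully corrected bound of [1] once $\gamma\ge n/(B_1\sqrt{B_2})$. Below this threshold it grows like $1/\gamma$ until it reaches the moving-average bound. The next theorem shows that this growth is real.

**Theorem 4.5.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $n=B_1=1$, $\bar\rho\ge1$, $\epsilon\le\epsilon_0$, $B_2\le\epsilon^{-2}$, $0\le\gamma\le1/2$, $0<\tau\le1-\gamma$ and $\eta>0$. Suppose that SONX achieves $\mathcal G_T\le\epsilon^2$ on every instance with $d\le2$, $d_1\le4$, convex $F$, and all constants in Assumption 4.1 at most 4. Then*
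$$T\ge\frac{c_0}{B_2\epsilon^6}\min\Big\{\frac1\gamma,\frac1{\epsilon^2}\Big\}.$$

**Remark.** The hard instances have exact subgradients and exact initial estimates. In the main one, value noise and two kinks keep a coordinate $x$ oscillating around zero. The running average of $|x|$ then stays positive, and this bias pushes a second coordinate away from stationarity.

Rounding the outer kinks removes the obstruction.

**Theorem 4.6.** *Let Assumption 4.1 hold with $\gamma=0$, and let each $f_i$ be $L$-smooth with $L\ge\max\{8,\rho_f\}$. If $\tau\le1/L$ and $\eta\le cq\tau$, then*
$$\mathcal G_T\lesssim\frac1{\eta T}+\eta+\frac{L\tau}{B_2}.$$
*Neither $c$ nor the hidden factor depends on $L$. For $B_2\le\epsilon^{-2}$ this gives $T=O\big((1+\frac{nL}{B_1B_2})\epsilon^{-4}\big)$. The same holds if $\nabla f_i(u_{i,t})$ is replaced in $G_t$ by an unbiased estimate of norm at most $C_f$, drawn independently of the batches.*

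**Corollary 4.7.** *Let Assumption 4.1 hold with $\gamma=0$, let $\epsilon$ be small, and let $B_2\le\epsilon^{-2}$.*

*(a) In SONX, take $y_{i,t}\in\partial f_i(u_{i,t}+\mu\omega_{i,t})$, with fresh standard Gaussian vectors $\omega_{i,t}$ and a suitable $\mu=\Theta(\epsilon^2)$. Then $\mathcal G_T\le\epsilon^2$ holds for the original objective with $T=O\big(\frac n{B_1B_2}\epsilon^{-6}\big)$.*

*(b) Run SONX with each $f_i$ replaced by its Moreau envelope with parameter $\epsilon/C_f$, and let $\bar\rho>\kappa+4\rho_fC_g^2$. Then $\mathcal G_T\le\epsilon^2$ holds for the smoothed objective with $T=O\big(\frac n{B_1B_2}\epsilon^{-5}+\epsilon^{-4}\big)$.*

**Remark.** Under the assumptions of (a), the bound in [1] is larger by a factor $\epsilon^{-2}$. With Lipschitz samples and two evaluations per sample, it is larger by $\sqrt{B_2}$. Part (b) uses the criterion of ALEXR2. It removes the inner loop, the logarithms and the convexity of $f_i$, and it lowers the batch-independent term from $\epsilon^{-5}$ to $\epsilon^{-4}$.

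For TCCO, put $q_1=B_1B_2/(n_1n_2)$ and $q_2=B_1/n_1$.

**Theorem 4.8.** *Let Assumption 4.2 hold and let $\bar\rho$ be a sufficiently large constant. Fix $\gamma_k\in(0,1/(2q_k)]$ for $k=1,2$, and impose*
$$q_2\tau_2=\frac{\tau_1}{\tau_1+\gamma_1}.\tag{9}$$
*For small $\epsilon$ and suitable $\tau_1,\eta=\Theta(\epsilon^4)$, Algorithm 2 achieves $\mathcal G_T\le\epsilon^2$ with $T=O(\epsilon^{-6})$. Here the constants also depend on $q_k$ and $\gamma_k$.*

**Remark.** Rule (9) makes the rate $\alpha$ of the outer estimator equal to the rate $\beta$ of the inner one. The two applications of Lemma 4.3 can then be chained.

## 5 Applications

Group distributionally robust optimization and two-way partial AUC maximization are written in [1] as
$$\min_{w,s}\ \frac1n\sum_{i=1}^n\Big(s+\frac{[\psi_i(w)-s]_+}{\pi}\Big),\qquad\pi\in(0,1].$$
In the first problem, $\psi_i$ is a group risk. In the second, it is a thresholded pairwise loss whose threshold is included in $w$. This is (1) with
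$$g_i(w,s)=(\psi_i(w)-s,\ s),\qquad f_i(u)=[u^{(1)}]_+/\pi+u^{(2)}.$$
Our upper bounds apply whenever these functions satisfy Assumption 4.1. Here the difference $\psi_i(w)-s$ is tracked as a whole, whereas the implementation in [1] tracks $\psi_i$ alone.

For this $f_i$, the perturbation in Corollary 4.7(a) can be integrated exactly. One keeps the plain moving average and replaces the weight $\mathbf 1\{u^{(1)}>0\}$ by $\Phi(u^{(1)}/\mu)$, where $\Phi$ is the normal distribution function.

## 6 Conclusions

SONX needs an error correction to reach exponent 6, but any small fixed correction is enough, and a random perturbation can replace it. Our lower bound concerns SONX with constant parameters and a uniformly sampled output. It is not a lower bound for all algorithms. The sharp dependence on $n$ for small $\gamma$ remains open, as does the necessity of a rule such as (9).

## A Proofs of the Upper Bounds

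We use three lemmas, which are proved in Appendix C. In the setting of Lemma 4.3, put
$$e_t=x_t-u_t,\qquad Z_t=\sum_{k=0}^{t-1}\nu_k,\qquad\Lambda=\frac1\alpha\bar{\mathbb E}\|\nu_t\|^2,\qquad\iota=\frac1{\alpha T}.$$

**Lemma A.1.** *Suppose $\mathbb E\|e_0\|^2\lesssim1$ and $\mathbb E\|x_{t+1}-x_t\|^2\le\delta^2$ for all $t$. Then:*

*(a) $\mathbb E\|r_t\|^2\le\delta^2/\alpha^2$ and $\mathbb E\|b_t-b_{t-1}\|^2\le\delta^2$.*

*(b) $\bar{\mathbb E}\|u_t-b_t\|\lesssim\delta+\iota+\sqrt\Lambda$ and $\bar{\mathbb E}\|e_t\|^2\le2\Lambda+O(\iota+\bar{\mathbb E}\|r_t\|^2)$.*

*(c) $\bar{\mathbb E}\|\theta^{-1}P^\beta u_t-r_t\|\lesssim\delta+\iota+\sqrt{\Lambda/\theta}$.*

*(d) $\theta^{-1}\bar{\mathbb E}V^\beta u_t\lesssim\iota+\Lambda+\bar{\mathbb E}\|r_t\|^2$.*

*(e) If $\delta\lesssim\alpha$ and $\mathbb E\|\nu_t\|^2\le\frac\alpha4\mathbb E\|e_t\|^2+O(\alpha)$ for all $t$, then $\sup_t\mathbb E\|e_t\|^2\lesssim1$.*

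Write $a=\alpha/\eta$, $S=\bar{\mathbb E}V^\alpha w_t$ and $D=\bar{\mathbb E}\|\hat w_t-w_t\|^2=\mathcal G_T/\bar\rho^2$.

**Lemma A.2.** *(a) If $\alpha\le1/2$, then $\bar{\mathbb E}\langle G_t,P^\alpha w_t\rangle\le\eta M^2-aS/2$.*

*(b) If $\mathbb Ef(u_0)-\mathbb Ef(u_t)\lesssim1$ for all $t$, then $-\bar{\mathbb E}\langle y_t,P^\beta u_t\rangle\lesssim\frac1{\beta T}+\bar{\mathbb E}V^\beta u_t$.*

For SONX, define $\mathcal E=\bar{\mathbb E}\|e_t\|^2$, $R=-\bar{\mathbb E}\langle y_t,r_t\rangle$, and
$$\Gamma=\bar{\mathbb E}\big[f(b_t)-f(u_t)-\langle y_t,b_t-u_t\rangle\big],$$
$$Q_t=F(\hat w_t)-f(u_t)-\langle y_t,g(\hat w_t)-u_t\rangle+\frac{\rho_f}2\|g(\hat w_t)-u_t\|^2\ge0 .$$

**Lemma A.3.** *If $\alpha\le1/2$ and $\theta\le1$, then*
$$D+\bar{\mathbb E}Q_t+aS\lesssim\frac1{\eta T}+\eta+S+\mathcal E+[R]_++[\Gamma]_+ .$$

### A.1 Proof of Theorem 4.4

Take $c\le1$. Then $\iota\le1/(\eta T)$. Also $\gamma\eta\le\eta/q\le\tau$, so $H\le2\tau\le1$. Lemma A.1 applies with $\delta=C_gM\eta$, and (4) gives $\bar{\mathbb E}\|r_t\|^2\le C_g^2S$.

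Each block is updated with probability $q$. Bounding the variance of its increment by the second moment gives
$$\mathbb E\|\nu_t\|^2\le2q\Big(\tau^2\mathbb E\|e_t\|^2+\frac{\tau^2\sigma^2}{B_2}+\gamma^2C_g^2M^2\eta^2\Big).\tag{10}$$
Since $\tau\le1/8$, Lemma A.1(e) gives $\sup_t\mathbb E\|e_t\|^2\lesssim1$. Because $|f(u_t)-F(w_t)|\le C_f\|e_t\|$, the hypothesis of Lemma A.2(b) holds.

By (10), $\Lambda\le2\tau\mathcal E+O(H)$. Combining this with Lemma A.1(b) and $4\tau\le1/2$, we get
$$\mathcal E+\Lambda\lesssim\iota+S+H,\qquad \sqrt{\Lambda/s}\lesssim\sqrt{H/s}+\tau/s+\mathcal E\quad\text{for }s\in\{\theta,1\}.\tag{11}$$
Lemma A.1(b) also gives
$$\Gamma\le2C_f\bar{\mathbb E}\|u_t-b_t\|\lesssim\eta+\iota+\sqrt\Lambda .$$

We bound $R$ in two ways. Lemma A.1(a) gives $R\lesssim\eta/\alpha$. Alternatively, Lemmas A.2(b) and A.1(c,d), together with $\theta\beta=\alpha$, give
$$R\le-\theta^{-1}\bar{\mathbb E}\langle y_t,P^\beta u_t\rangle+C_f\bar{\mathbb E}\|\theta^{-1}P^\beta u_t-r_t\|\lesssim\eta+\iota+S+\Lambda+\sqrt{\Lambda/\theta}.$$

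Let $\mathrm{err}$ be the right side of (7). Insert these bounds into Lemma A.3, and use (11) and $H\le\sqrt H$. This gives $D+aS\le C(\mathrm{err}+S)$, with $C$ independent of $a$. Choosing $c\le1/C$ makes $a\ge C$ and proves (7).

For (8), use the better of the following two settings, the first of which requires $\gamma>0$:
$$\tau=q\gamma B_2\epsilon^4,\quad\eta=\min\{cq\tau,\ q\sqrt{B_2}\,\epsilon^4\};\qquad\text{or}\qquad\tau=B_2\epsilon^4,\quad\eta=cq\tau\epsilon^2 .$$
In the first, $\theta\ge q\gamma$ gives $H/\theta\le2\epsilon^4$ and $\tau/\theta\le\epsilon^2$. In the second, $H\le2\epsilon^4$, $\tau\le\epsilon^2$ and $\eta/(q\tau)\le\epsilon^2$. In both, $T=\lceil1/(\eta\epsilon^2)\rceil$ gives $\mathcal G_T\lesssim\epsilon^2$. Replacing $\epsilon$ by a small constant multiple completes the proof. ∎

### A.2 Proof of Theorem 4.6

Here $\theta=\alpha$ and $y_t=\nabla f(u_t)$. The proofs use $G_t$ only through its conditional mean and second moment, so they also cover unbiased estimates of $y_t$.

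Let $\mathrm{err}=\frac1{\eta T}+\eta+L\tau/B_2$. By (10), (11) and $L\tau\le1$,
$$\mathcal E+L\Lambda\lesssim\mathrm{err}+S.\tag{12}$$
Write $N_t=(1-\alpha)^tN_0+\tilde N_t$, where $\tilde N_t=P^\alpha Z_t$. By (4) and (5), $\bar{\mathbb E}\|\tilde N_t\|^2\le\bar{\mathbb E}V^\alpha Z_t\le\Lambda$.

**Bounding $\Gamma$.** We have $u_t-\tilde N_t=b_{t-1}+(1-\alpha)^tN_0$. Use smoothness between $u_t$ and this point, and Lipschitz continuity from there to $b_t$. This gives
$$\Gamma\le\tfrac L2\Lambda+O(\eta+\iota)\lesssim\mathrm{err}+S.$$

**Bounding $R$.** Since $u_{t+1}=u_t+\alpha e_t+\nu_t$, smoothness and telescoping give
$$-\bar{\mathbb E}\langle y_t,e_t\rangle\le O(\iota)+\tfrac L2(\alpha\mathcal E+\Lambda)\lesssim\mathrm{err}+S.$$
When $\theta=\alpha$ we have $r_t=e_t+N_t$. Therefore
$$R\le O(\mathrm{err}+S)+|\bar{\mathbb E}\langle y_t,\tilde N_t\rangle| .$$

It remains to bound the last term. The function $f+\frac{\rho_f}2\|\cdot\|^2$ is convex and $2L$-smooth. Let $Q(u',u)$ be its Bregman divergence. Cocoercivity gives
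$$\|\nabla f(u')-\nabla f(u)\|^2\le8LQ(u',u)+2\rho_f^2\|u'-u\|^2.\tag{13}$$
Put $\hat y_t=\nabla f(g(\hat w_t))$. Since $Q_t=Q(g(\hat w_t),u_t)$,
$$\bar{\mathbb E}\|\hat y_t-y_t\|^2\lesssim L(\bar{\mathbb E}Q_t+D+\mathcal E).$$

The function $F-\langle\hat y_t,g(\cdot)\rangle$ has derivative zero at $\hat w_t$. So $\bar\rho(w_t-\hat w_t)$, which is a subgradient of $F$ at $\hat w_t$, is also a subgradient of the $\kappa$-weakly convex function $\langle\hat y_t,g(\cdot)\rangle$. Adding the subgradient inequalities for two times $s$ and $t$ gives
$$\langle\hat y_t-\hat y_s,g(\hat w_t)-g(\hat w_s)\rangle\le\bar\rho\langle w_t-\hat w_t-w_s+\hat w_s,\ \hat w_t-\hat w_s\rangle+\kappa\|\hat w_t-\hat w_s\|^2\lesssim\|w_t-w_s\|^2 .$$
The left side plus $\rho_f\|g(\hat w_t)-g(\hat w_s)\|^2$ is the symmetrized Bregman divergence. Hence (13) gives $\|\hat y_t-\hat y_s\|^2\lesssim L\|w_t-w_s\|^2$.

By the martingale property,
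$$\mathbb E\langle y_t,\tilde N_t\rangle=\mathbb E\langle y_t-\hat y_t,\tilde N_t\rangle+\sum_{j\ge1}\alpha(1-\alpha)^{j-1}\mathbb E\langle\hat y_t-\hat y_{t-j},Z_t-Z_{t-j}\rangle .$$
Cauchy–Schwarz now gives
$$|\bar{\mathbb E}\langle y_t,\tilde N_t\rangle|\lesssim\sqrt{L\Lambda}\,\big(\bar{\mathbb E}Q_t+D+\mathcal E+S\big)^{1/2}.$$

**Conclusion.** Insert these bounds into Lemma A.3 and absorb $\bar{\mathbb E}Q_t+D$ by Young's inequality. With (12), this gives $D+aS\lesssim\mathrm{err}+S$. For small $c$ the term $S$ is absorbed too. The complexity follows from $\tau=B_2\epsilon^2/L$ and $\eta=\min\{cq\tau,\epsilon^2\}$, after rescaling $\epsilon$. ∎

### A.3 Proof of Corollary 4.7

(a) The function $f_i^\mu(u)=\mathbb Ef_i(u+\mu\omega)$ is non-decreasing, $C_f$-Lipschitz and $\rho_f$-weakly convex. It is $(C_f/\mu)$-smooth, its gradient is $\mathbb E\,\partial f_i(u+\mu\omega)$, and $|f_i^\mu-f_i|\le\mu C_f\sqrt{d_1}$ [16]. Apply Theorem 4.6 to $f^\mu\circ g$ with $L=\Theta(\epsilon^{-2})$.

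The proximal objectives of $F$ and $f^\mu\circ g$ are $(\bar\rho-\rho_F)$-strongly convex and differ uniformly by $O(\mu)$. Their minimizers therefore differ by $O(\sqrt\mu)$, and so do the two envelope gradients. Finally, $\epsilon^{-4}\le\frac n{B_1B_2}\epsilon^{-6}$.

(b) For $\lambda\rho_f\le1/2$, the Moreau envelope of $f_i$ with parameter $\lambda$ is non-decreasing, $C_f$-Lipschitz, $2\rho_f$-weakly convex and $\lambda^{-1}$-smooth. Apply Theorem 4.6 with $L=C_f/\epsilon$. ∎

### A.4 Proof of Theorem 4.8

Use the averaged inner product on arrays $v=(v_{i,j})$. Put $g(v)_i=\frac1{n_2}\sum_jg_i(v_{i,j})$ and $z_{i,j,t}=\partial g_i(v_{i,j,t})y_{i,t}$. The $z_{i,j,t}$ are bounded, and Assumption 4.2 gives a constant $C$ such that
$$\langle y_t,g(v')-g(v_t)\rangle\ge\langle z_t,v'-v_t\rangle-C\|v'-v_t\|^2,\tag{14}$$
$$\langle z_t,h(w')-h(w_t)\rangle\ge\langle\mathbb E_tG_t,w'-w_t\rangle-C\|w'-w_t\|^2.\tag{15}$$

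Both estimators obey (6). At level 1 the input is $h(w_t)$ and the estimator is $v_t$. At level 2 the input is $g(v_t)$ and the estimator is $u_t$. The parameters are $\alpha_k=q_k\tau_k$, $\theta_k=q_k(\tau_k+\gamma_k)$ and $\beta_k=\alpha_k/\theta_k$. By (9), $\alpha_2=\beta_1$. Superscripts denote levels.

Let $\tau=\tau_1$ be small, $a=\alpha_1/\eta\ge1$ and $S=\bar{\mathbb E}V^{\alpha_1}w_t$. All $\alpha_k,\beta_k$ are of order $\tau$, and both $\theta_k$ are of order one. Hidden constants do not depend on $a$, $\tau$ or $T$. Put $\mathrm{err}=\sqrt\tau+1/(\eta T)$, and write $X\preceq Y$ for $X\le Y+O(\mathrm{err}+S)$.

**Noise.** As in (10), $\mathbb E\|\nu^{(1)}_t\|^2\lesssim\tau^2(1+\mathbb E\|e_t^{(1)}\|^2)$. Lemma A.1(e) bounds $\mathbb E\|e_t^{(1)}\|^2$ uniformly. Hence $\Lambda_1\lesssim\tau$, $\mathbb E\|v_t\|^2\lesssim1$ and $\mathbb E\|v_{t+1}-v_t\|^2\lesssim\tau^2$.

The variance of $g_i(v_{i,j,t})$ over $j$, averaged over $i$, is at most $C_g^2\|v_t\|^2$. So $\mathbb E\|\nu^{(2)}_t\|^2\lesssim\tau^2(1+\mathbb E\|e_t^{(2)}\|^2)$. Lemma A.1(e) again gives a uniform bound, and $\Lambda_2\lesssim\tau$. Thus Lemma A.1 applies at both levels with $\delta\lesssim\tau$, and Lemma A.2(b) applies to $u_t$.

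**Lags.** We have $\bar{\mathbb E}\|r_t^{(1)}\|^2\lesssim S$, so Lemma A.1(d) gives $\bar{\mathbb E}V^{\beta_1}v_t\preceq0$. Since $\alpha_2=\beta_1$, (4) gives $\bar{\mathbb E}\|r_t^{(2)}\|^2\preceq0$. Lemma A.1(b,d) then gives $\bar{\mathbb E}V^{\beta_2}u_t\preceq0$ and $\bar{\mathbb E}\|e_t^{(k)}\|^2\preceq0$ for $k=1,2$.

Apply, in order, Lemma A.2(b), Lemma A.1(c), inequality (14) averaged over past values of $v$, and Lemma A.1(c) again:
$$0\preceq\theta_2^{-1}\bar{\mathbb E}\langle y_t,P^{\beta_2}u_t\rangle\preceq\bar{\mathbb E}\langle y_t,r_t^{(2)}\rangle\preceq\bar{\mathbb E}\langle z_t,P^{\beta_1}v_t\rangle\preceq\theta_1\bar{\mathbb E}\langle z_t,r_t^{(1)}\rangle.\tag{16}$$
Averaging (15) and using Lemma A.2(a) gives $\bar{\mathbb E}\langle z_t,r_t^{(1)}\rangle\preceq-aS/2$. Fixing $a$ to be a large constant therefore yields $S\lesssim\mathrm{err}$.

At each level, $e_t$ equals $(1-\theta)r_t$ plus the difference between $b_t$ and the estimator. So (16) and Lemma A.1(b) give
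$$-\bar{\mathbb E}\langle z_t,e_t^{(1)}\rangle-\bar{\mathbb E}\langle y_t,e_t^{(2)}\rangle\lesssim\mathrm{err}.\tag{17}$$

**Jensen's inequality.** Let $J_1,J_2$ be independent auxiliary delays. Each $J_k$ is zero with probability $\theta_k$, and otherwise geometric on $\{1,2,\dots\}$ with parameter $\alpha_k$. Put $J=J_1+J_2$. Averaging over the delays only, define
$$\bar w_t=\mathbb E_Jw_{t-J},\qquad\bar h_t=\mathbb E_Jh(w_{t-J})=\mathbb E_{J_2}b^{(1)}_{t-J_2},\qquad\bar v_t=\mathbb E_{J_2}v_{t-J_2},\qquad W_t=\mathbb E_J\|w_{t-J}-w_t\|^2.$$
Since $\alpha_2\ge\alpha_1$, we have $V^{\alpha_2}w_t\le(\alpha_2/\alpha_1)V^{\alpha_1}w_t$. Hence $\bar{\mathbb E}W_t\lesssim S$. Also
$$\bar{\mathbb E}\|\bar v_t-\bar h_t\|\le\bar{\mathbb E}\|v_t-b_t^{(1)}\|+O\Big(\frac1{\alpha_2T}\Big)\lesssim\mathrm{err}.$$

Jensen's inequality for weakly convex functions and monotonicity give
$$F(\bar w_t)\le f(g(\bar h_t))+O(W_t),\qquad f(g(\bar v_t))\le f(b_t^{(2)})+O(V^{\alpha_2}v_t).$$
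For smooth $h_{i,j}$, the first inequality follows from Taylor's formula instead. Using $\bar w_t$ as a competitor in the proximal problem, and then Lemma A.1(b), we obtain
$$\bar{\mathbb E}F(\hat w_t)+\tfrac{\bar\rho}2D\le\bar{\mathbb E}f(u_t)+O(\mathrm{err}).\tag{18}$$

**Descent.** Chain (15) at $\hat w_t$, (14) at $h(\hat w_t)$, and weak convexity of $f$. For a constant $C'$ independent of $\bar\rho$,
$$\langle\mathbb E_tG_t,\hat w_t-w_t\rangle\le F(\hat w_t)-f(u_t)-\langle z_t,e_t^{(1)}\rangle-\langle y_t,e_t^{(2)}\rangle+C'\big(\|\hat w_t-w_t\|^2+\|e_t^{(1)}\|^2+\|e_t^{(2)}\|^2\big).$$
Average this, and use (17), (18) and inequality (23) below, which holds for both algorithms. We get $(\bar\rho/2-C')D\lesssim\mathrm{err}$. Take $\bar\rho>2C'$, $\tau=\Theta(\epsilon^4)$ and $T=\Theta(\epsilon^{-6})$. ∎

## B Proof of Theorem 4.5

Each step uses one instance to restrict the parameters. All instances have exact subgradients and $u_0=g(w_0)$. Superscripts denote coordinates. We take $\operatorname{sgn}0=1$, and the subgradient of a maximum selects its first maximizer. For $\tau\le1/8$, Lemma 4.3 reads
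$$u_t=(1-\gamma')A^\tau g(w_t)+\gamma'g(w_{t-1})+N_t,\qquad\gamma'=\frac\gamma{1-\tau}\le\frac47.\tag{19}$$

### B.1 Small steps give slow progress

**Step 1: $\eta\le2\epsilon$ and $T>1/(8\eta\epsilon^2)$.** Take $f(u)=u$ and no noise.

For $g(x)=|x|$ and $x_0=\min\{\eta/2,1\}$, the iterates alternate between $x_0$ and $x_0-\eta$. The envelope gradient has norm at least $\min\{\eta/2,1\}$ at both points. So $\eta\le2\epsilon$.

Next take $g(x)=\varphi(x):=[1-2\epsilon x]_+$ and $x_0=0$. The envelope gradient has norm $2\epsilon$ for $x\le1/(4\epsilon)$, and $x_t=2\epsilon\eta t$ in that region. So $T>1/(8\eta\epsilon^2)$.

**Step 2: $T>1/(480\tau\epsilon^2)$.** For $\tau>1/8$ this follows from Step 1, so let $\tau\le1/8$. Let $\chi(s)=s^2/2$ for $|s|\le1$ and $\chi(s)=|s|-1/2$ otherwise. With no noise and $x_0=0$, take
$$f(u)=\sum_{k=1}^2\big(u^{(k)}-\chi(u^{(k)})\big)+u^{(3)},\qquad g(x)=(\cos x,\ \sin x,\ \varphi(x)-\cos x-\sin x).$$
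Then $f$ is non-decreasing and 1-weakly convex, and $F=\varphi-1/2$.

Write $A^\tau e^{\mathrm ix_t}=R_te^{\mathrm i\omega_t}$ with $\omega_0=0$. Put $\psi_t=x_t-\omega_t$ and $d_t=x_{t+1}-x_t$. While $x_t<1/(2\epsilon)$, equation (19) gives
$$d_t=\eta\big(2\epsilon-(1-\gamma')R_t\sin\psi_t-\gamma'\sin d_{t-1}\big).$$
We show by induction that $R_t\in[1/2,1]$, $|\psi_t|\le30\epsilon$ and $|d_{t-1}|\le\epsilon$. These hold at $t=0$.

The number $R_{t+1}e^{\mathrm i(\omega_{t+1}-\omega_t)}=(1-\tau)R_t+\tau e^{\mathrm i\psi_t}$ has real part at least $1/2$. So $R_{t+1}\in[1/2,1]$, and we may take $\omega_{t+1}-\omega_t=\lambda_t\psi_t$ with $\lambda_t\in[0,2\tau]$. Also $(1-\gamma')R_t\sin\psi_t=k_t\psi_t$ with $k_t\in[1/10,1]$. Hence
$$|\psi_{t+1}|\le(1-\lambda_t-\eta k_t)|\psi_t|+3\eta\epsilon\le30\epsilon,\qquad|d_t|\le33\eta\epsilon\le\epsilon .$$

It follows that $x_t\le30\epsilon+60\tau\epsilon t\le1/(4\epsilon)$ for $t\le1/(480\tau\epsilon^2)$. The envelope gradient has norm $2\epsilon$ throughout this period, which proves the claim.

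### B.2 Large steps give a persistent bias

**Step 3: a bias of order $\epsilon^2$ prevents stationarity.** Let $p\in(0,1]$ be an absolute constant, and put $m=6/p$ and $\ell=2\sqrt m\,\epsilon$. With $w=(x,z)$ and $w_0=0$, take
$$f(u)=\max\{u^{(1)},u^{(2)}\}+\max\{u^{(3)},u^{(4)}\},$$
$$g(x,z)=\Big(x,\ -x,\ \tfrac12|x|+m\ell\big(|z-2\ell|-2\ell\big),\ \ell|z|\Big).$$
We add either $(0,0,\xi,0)$ or $(\xi,-\xi,0,0)$ to the sampled values, with $\xi$ standard Gaussian. The batch means $\zeta_t$ are independent Gaussians of variance $s^2=1/B_2$. This noise cancels in the correction term of (3).

The objective is convex, with $F(0)=0$ and $F(w)\ge|x|+\ell|z|\ge\ell\|w\|$. So every subgradient at a nonzero point has norm at least $\ell$. Distinguishing $\hat w\ne0$ from $\hat w=0$, we get
$$\|\nabla F_{1/\bar\rho}(w)\|\ge\ell\qquad\text{whenever }z\ge2\ell .$$

With $I_t=\mathbf 1\{u_t^{(3)}\ge u_t^{(4)}\}$, the iteration is
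$$x_{t+1}=x_t-\eta\big(\operatorname{sgn}u_t^{(1)}+\tfrac12I_t\operatorname{sgn}x_t\big),\tag{20}$$
$$z_{t+1}=z_t-\eta\ell\big(mI_t\operatorname{sgn}(z_t-2\ell)+(1-I_t)\operatorname{sgn}z_t\big).$$
Since $m\eta\le1$, we have $z_t\in[-\ell,3\ell]$ for all $t$.

By Lemma 4.3, $u_t-N_t$ is a convex combination of past values of $g$. Let $X_t$ be $N_t^{(3)}$ plus the same combination of past values of $|x|/2$. Then
$$u_t^{(3)}-u_t^{(4)}\ge X_t-(2m+3)\ell^2\ge X_t-432\epsilon^2/p^2 .$$
We claim that the following statement is impossible:
$$\mathbb P\big(X_t\ge432\epsilon^2/p^2\big)\ge p\qquad\text{for all }t\ge1/\tau.\tag{21}$$

Suppose it holds. Step 2 gives $\lceil1/\tau\rceil\le T/2$, so $\bar{\mathbb E}I_t\ge p/2$. Moreover,
$$z_{t+1}-z_t\ge\eta\ell\big(mI_t-1-2m\mathbf 1\{z_t\ge2\ell\}\big).$$
Sum this over $t$, and use $z_T\le3\ell$ and $\eta T\ge3$. We obtain $1\ge3-1-2m\,\bar{\mathbb E}\mathbf 1\{z_t\ge2\ell\}$. Therefore $\mathcal G_T\ge\ell^2/(2m)=2\epsilon^2$, a contradiction.

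**Step 4: $\tau\le C_1B_2\epsilon^4$ for an absolute constant $C_1$.** Put the noise in the third coordinate and take $p=1/7$. For $t\ge1/\tau$, the variable $N_t^{(3)}$ is a centered Gaussian with variance
$$\tau^2s^2\sum_{k=0}^{t-1}(1-\tau)^{2k}\ge\tau s^2/4 .$$
Since $X_t\ge N_t^{(3)}$, we get $\mathbb P(X_t\ge s\sqrt\tau/2)\ge1/7$. Step 3 then forces $s\sqrt\tau/2<432\cdot49\,\epsilon^2$.

**Step 5: the oscillation.** Put the noise in the first two coordinates. Let $K=\lfloor1/(C_2B_2\epsilon^4)\rfloor$, where $C_2\ge4C_1$ is a large absolute constant. For small $\epsilon$ we have $K\ge4$, $K\tau\le1/4$ and $(1-\tau)^{2K}\ge1/2$. We claim that
$$\tau<\gamma/K\qquad\text{or}\qquad\eta<sK^{-3/2}.\tag{22}$$

Suppose not, and put $\delta=s/(8\sqrt K)$. Then $\gamma'\le2\tau K$ and $\eta\ge8\delta/K$. Call a window $[t_0,t_0+2K)$ *active* if the sum of $|x_t|$ over it is at least $K\delta/24$. We first show that every window is active with probability at least $p_1=\frac34(1-\Phi(5))$.

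By (20), each step of $x$ has length in $[\eta/2,3\eta/2]$. If $\eta\ge\delta/12$, then $|x_t|+|x_{t+1}|\ge\delta/24$ for all $t$, so every window is active. Assume now that $\eta<\delta/12$.

By (19), the variable $U_t=u_t^{(1)}-\gamma'x_{t-1}$ satisfies
$$U_{t+1}=(1-\tau)U_t+\tau\big((1-\gamma')x_t+\zeta_t\big).$$
Condition on the history before $t_0$. Assume $U_{t_0}\ge0$; in the other case, reverse all signs below. Let
$$Y_k=\sum_{j=0}^{k-1}(1-\tau)^{-j}\zeta_{t_0+j}.$$
With probability at least $1-\Phi(5)$ we have $Y_K\ge5s\sqrt K$. The next $K$ increments are independent of $Y_K$ and have total variance at most $4Ks^2$. By Kolmogorov's inequality, the event
$$Y_k\ge s\sqrt K\qquad\text{for all }K\le k\le2K$$
has probability at least $p_1$.

Suppose this event occurs and the window is not active. For every $t$ in the second half of the window,
$$U_t\ge\tau\Big(\frac{s\sqrt K}2-\frac{K\delta}{24}\Big)>2\tau K\delta\ge\gamma'\delta .$$
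So $u_t^{(1)}>0$ whenever $x_{t-1}\ge-\delta$. Since steps are shorter than $\delta/8$, two implications hold in the second half:

- If $x_t\ge-7\delta/8$, then $x_{t+1}\le x_t-\eta/2$.
- If $x_t<-7\delta/8$, then $x_{t+1}<-3\delta/4$.

Thus $x_t$ decreases by at least $\eta/2$ per step until it is below $-\delta/2$, and then it stays below $-\delta/2$. The number of these $K$ steps with $|x_t|\le\delta/2$ is at most $2\delta/\eta+1\le K/4+1\le K/2$. So the sum of $|x_t|$ is at least $K\delta/4$, and the window is active after all. This proves the probability bound.

Now fix $t\ge1/\tau$. Consider the $J=\lfloor1/(2\tau K)\rfloor\ge1/(4\tau K)$ consecutive windows that end at $t$. The expected fraction of active windows is at least $p_1$. So with probability at least $p_1/2$, the fraction is at least $p_1/2$.

Each time in these windows has weight at least $\tau/e$ in $A^\tau$. On this event, (19) gives
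$$X_t\ge\frac{1-\gamma'}2\cdot\frac\tau e\cdot\frac{p_1J}2\cdot\frac{K\delta}{24}\ge c_1\delta\ge\frac{c_1\sqrt{C_2}}8\,\epsilon^2,$$
where $c_1>0$ is absolute and does not depend on $C_2$. For large $C_2$ this is (21) with $p=p_1/2$, which is impossible. Hence (22) holds.

**Conclusion.** We have $K\ge1/(2C_2B_2\epsilon^4)$. In the first case of (22), $\tau=O(\gamma B_2\epsilon^4)$, and Step 2 gives $T=\Omega(1/(\gamma B_2\epsilon^6))$. In the second case, $\eta=O(B_2\epsilon^6)$, and Step 1 gives $T=\Omega(1/(B_2\epsilon^8))$. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 4.3

By (4), and because $x_{t-1}-b_{t-1}=(1-\theta)r_{t-1}$,
$$b_t-b_{t-1}=(1-\theta)\alpha r_{t-1}+\theta(x_t-x_{t-1})=\alpha(x_t-b_{t-1})+(\theta-\alpha)(x_t-x_{t-1}).$$
Subtracting this from (6) gives the recursion for $N_t$.

Next, $A^\beta b_0=x_0=A^\alpha x_0$. If $A^\beta b_t=A^\alpha x_t$, then $P^\beta b_t=\theta r_t$. Hence $A^\beta b_{t+1}=A^\alpha x_t+\beta\theta r_t=A^\alpha x_{t+1}$, and induction finishes the proof. ∎

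### C.2 Proof of Lemma A.1

Part (a) follows from (4), the first expression for $b_t-b_{t-1}$ above, and Minkowski's inequality. Since $r_t-r_{t-1}=x_t-x_{t-1}-\alpha r_{t-1}$, we also have $\mathbb E\|r_t-r_{t-1}\|\le2\delta$.

We have $N_t=(1-\alpha)^tN_0+P^\alpha Z_t$, and these two terms are orthogonal in $L^2$. By (4) and (5),
$$\bar{\mathbb E}\|N_t\|\le\sqrt\Lambda+O(\iota),\qquad\bar{\mathbb E}\|N_t\|^2\le\Lambda+O(\iota).$$
Part (b) now follows from the identities
$$u_t-b_t=N_t-(b_t-b_{t-1}),\qquad e_t=r_t-(\theta-\alpha)r_{t-1}-N_t .$$

For (c), Lemma 4.3 gives $P^\beta u_t=\theta r_{t-1}+P^\beta N_t$. Also $N_t=N_0+Z_t-\alpha\sum_{k=0}^{t-1}N_k$. By (4), (5) and $\alpha/\beta=\theta$,
$$\bar{\mathbb E}\|P^\beta N_t\|\le\sqrt{\theta\Lambda}+\theta\,\bar{\mathbb E}\|N_t\|.$$
Divide by $\theta$ and use the bound on $r_t-r_{t-1}$.

For (d), write
$$u_t=\Big[A^\alpha x_{t-1}+N_0-\alpha\sum_{k=0}^{t-1}N_k\Big]+\theta r_{t-1}+Z_t .$$
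The bracket has increments $\alpha(r_{t-1}-N_t)$. Apply (5) to the bracket and to $Z_t$, and use $\bar{\mathbb E}V^\beta r_{t-1}\le4\bar{\mathbb E}\|r_t\|^2$. This gives
$$\bar{\mathbb E}V^\beta u_t\lesssim\theta^2\,\bar{\mathbb E}\big(\|r_t\|^2+\|N_t\|^2\big)+\theta\Lambda,$$
which implies (d).

For (e), part (a) and the identity for $e_t$ give $\mathbb E\|e_t\|^2\le2\mathbb E\|N_t\|^2+O(1)$. Hence $\mathbb E\|N_{t+1}\|^2\le(1-\alpha/2)\mathbb E\|N_t\|^2+O(\alpha)$, and both sequences are bounded. ∎

### C.3 Proof of Lemma A.2

(a) Expanding the squares gives
$$V^\alpha w_{t+1}=(1-\alpha)\big(V^\alpha w_t-2\eta\langle G_t,P^\alpha w_t\rangle\big)+\eta^2\|G_t\|^2.$$
Sum over $t$, using $V^\alpha w_0=0\le V^\alpha w_T$. We get $2(1-\alpha)\bar{\mathbb E}\langle G_t,P^\alpha w_t\rangle\le\eta M^2-aS$. The claim follows because $1\le2(1-\alpha)\le2$.

(b) Put $\phi_t=f(u_t)$. Averaging the subgradient inequality of $f$ at $u_t$ over the points $u_{t-j}$ gives
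$$-\langle y_t,P^\beta u_t\rangle\le-P^\beta\phi_t+\frac{\rho_f}2V^\beta u_t .$$
By (4), $-\sum_{t=0}^{T-1}P^\beta\phi_t=(\phi_0-A^\beta\phi_T)/\beta$. Its expectation is at most $O(1/\beta)$ by hypothesis. ∎

### C.4 Proof of Lemma A.3

Since $y_{i,t}\ge0$ and $\|y_{i,t}\|_1\le\sqrt{d_1}C_f$, weak convexity of $g$ gives, for all $w'$,
$$\langle y_t,g(w')-g(w_t)\rangle\ge\langle\mathbb E_tG_t,w'-w_t\rangle-\frac\kappa2\|w'-w_t\|^2 .$$
Averaging this over $w'=w_{t-j}$ and using Lemma A.2(a), we obtain
$$aS\le2R+2\eta M^2+\kappa S .$$
Taking $w'=\hat w_t$ instead, and using the definition of $Q_t$, we obtain
$$\langle\mathbb E_tG_t,\hat w_t-w_t\rangle\le F(\hat w_t)-f(u_t)-\langle y_t,e_t\rangle-Q_t+\Big(\frac\kappa2+\rho_fC_g^2\Big)\|\hat w_t-w_t\|^2+\rho_f\|e_t\|^2 .$$

Let $\bar w_t=(1-\theta)A^\alpha w_t+\theta w_t$, so that $\|\bar w_t-w_t\|^2\le V^\alpha w_t$. By Jensen's inequality, each coordinate of $g(\bar w_t)$ exceeds the corresponding coordinate of $b_t$ by at most $\frac{\rho_g}2V^\alpha w_t$. Since $f$ is non-decreasing and Lipschitz,
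$$F(\hat w_t)+\frac{\bar\rho}2\|\hat w_t-w_t\|^2\le F(\bar w_t)+\frac{\bar\rho}2\|\bar w_t-w_t\|^2\le f(b_t)+\frac{\kappa+\bar\rho}2V^\alpha w_t .$$
Combine the last two displays, using $e_t=(1-\theta)r_t+b_t-u_t$:
$$\bar{\mathbb E}\langle G_t,\hat w_t-w_t\rangle\le\Gamma+(1-\theta)R-\bar{\mathbb E}Q_t-\frac{\bar\rho-\kappa-2\rho_fC_g^2}2D+\rho_f\mathcal E+\frac{\kappa+\bar\rho}2S .$$

Finally, $F_{1/\bar\rho}(w_{t+1})\le F(\hat w_t)+\frac{\bar\rho}2\|\hat w_t-w_{t+1}\|^2$. Expanding and telescoping, as in [11], gives
$$-\bar{\mathbb E}\langle G_t,\hat w_t-w_t\rangle\le\frac\Delta{\bar\rho\eta T}+\frac{\eta M^2}2.\tag{23}$$
Adding the last two displays and the bound on $aS$ proves the lemma. ∎
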